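# Loss Complexity and the Exact Cost of Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The min-max regret of prediction with a nonlogarithmic loss function is determined, constant included, for parametric and nonparametric model classes whose entropy exponent is less than 2. For the α-loss $|y-\hat y|^\alpha$, $1<\alpha\le2$, arbitrary data in $[-1,1]$, and a convex symmetric class, it is asymptotically $\alpha/(\alpha-1)$ times the logarithm of a maximum-likelihood normalizing integral. For the quadratic loss and for binary data, an iterated Gaussian integral gives the answer without convexity or symmetry. For unbounded data and $1\le\alpha\le2$, the mean loss complexity is shown to be reached by a predictor, which answers a question of Rissanen. Sharp constants follow for Sobolev classes and for online isotonic regression.**

***Index Terms*—α-loss functions, invariance principle, loss complexity, min-max regret, nonparametric prediction.**

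## I. Introduction

In [20], Rissanen attached to a loss function $\ell$ and a class $A$ of fitted sequences the *loss complexity*

$$\hat L(y^n)+\frac1\lambda\ln C_\lambda(A),\qquad C_\lambda(A)=Z_\lambda^{-n}\int e^{-\lambda\hat L(y^n)}\,dy^n. \tag{1}$$

Here $\hat L$ is the smallest accumulated loss in the class, and $Z_\lambda$ normalizes $e^{-\lambda\ell}$. He proved that the mean of (1) under the normalized maximum-likelihood (NML) distribution is a lower bound for the mean loss of every predictor. He left open whether prediction can reach this bound, except for the quadratic loss in a parametric setting. Behind this lies a broader question. For the logarithmic loss, the logarithm of the NML integral is exactly the min-max regret, whatever the model class. Does such an integral also give the cost of prediction for other losses?

Sharp constants are known for the worst set of $N$ experts [14] and for parametric classes [3], [23], [24]. For nonparametric classes, Rakhlin and Sridharan [18], [19] found the rates of growth of the min-max regret, and Gaillard and Gerchinovitz [10] gave an explicit predictor. Their upper and lower bounds differ by constant or logarithmic factors. Grünwald and Mehta [13] bounded the risk from above by integrals of the type (1), and Mourtada [17] characterized the logarithm of the Gaussian NML integral to within constant factors.

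We prove asymptotic equalities for general classes, under entropy conditions alone. Theorem 1 shows that the loss function affects the min-max regret only through two local quantities, a variance and a curvature. Theorem 2 identifies the regret for α-loss functions with a multiple of the logarithm of an NML integral. Theorem 3 shows that Rissanen's bound is reached. As in [20], the regressors are known in advance. Our predictors are explicit, but we make no claim of computational efficiency.

Several tools are borrowed. The two-point data distributions come from [14], and a correction term in the predictor comes from Cover [9]. Lindeberg's method with a smoothed maximum appears in [8], and potentials derived from Gaussian games in [15]. The smoothed NML integral is akin to that in [5]. The control representation in Appendix A is of the kind given in [2] and [6].

## II. Gaussian Integrals Induced by a Model Class

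Given the regressors $x_1,\dots,x_n$, a class of functions $h$ defines the set $A$ of sequences $a=(h(x_1),\dots,h(x_n))$. We assume that $A\subset\Lambda^n$ for a fixed compact interval $\Lambda$. The class may depend on $n$. For a predictor $f_t=f_t(y^{t-1})$ write

$$L_f=\sum_t\ell(y_t,f_t),\qquad L_a=\sum_t\ell(y_t,a_t),\qquad \hat L=\inf_{a\in A}L_a .$$

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the maximum norm. Let $N_2(x)$ and $N_\infty(x)$ be the least numbers of sets of diameter at most $x$, in these norms, that cover $A$. Throughout we assume the following for some $B_n\to\infty$ and $0<\nu<2$.

*Conditions:*

1) $\ln N_\infty(\delta)=o(B_n)$ for every $\delta>0$.

2) $\ln N_2(u\sqrt{B_n})\le u^{-\nu}B_n$ for $0<u\le1$.

Subsets of $\Lambda^n$ in a subspace of dimension $k=o(n)$ satisfy these with $B_n$ of order $k\ln(n/k)$. Every bounded function class with $L_2$ entropy $O(\epsilon^{-\nu})$, uniformly over the design, satisfies them with $B_n$ of order $n^{\nu/(2+\nu)}$. In that case $\ln N_\infty(\delta)=O(\ln^2n)$ by [1].

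Our error terms are $o(B_n)$, while the main terms are of order $B_n$ when the entropy bound has the correct order [17]. The length of the sequences enters the proofs only through the two conditions, which are inherited by subsets.

Fix $\delta_n\to0$ such that $\ln N_\infty(\delta_n)=o(B_n)$, and put

$$A(c)=\{a\in A:\|a-c\|\le\delta_n\}.$$

The Gaussian NML integral is

$$W(A)=(2\pi)^{-n/2}\int\sup_{a\in A}e^{-|y-a|^2/2}\,dy. \tag{2}$$

It is increasing and subadditive in $A$. We need a version in which the weight may vary with time. Given positive numbers $v_t,\kappa_t$, let $\eta_t=\kappa_t/v_t$, and let $z_t$ be independent standard normal variables. Define

$$I_n=\sup_{a\in A}\sum_t\Big(\sqrt{v_t}\,a_tz_t-\frac{\kappa_ta_t^2}{2}\Big),\qquad I_{t-1}=\frac1{\eta_t}\ln E_{z_t}e^{\eta_tI_t}, \tag{3}$$

and $I(A;v,\kappa)=I_0$. For constant $v$ and $\kappa$ the recursion collapses to

$$I(A;v,\kappa)=\frac v\kappa\ln W\Big(\frac\kappa{\sqrt v}A\Big). \tag{4}$$

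Below, $v_t$ and $\kappa_t$ stay in a fixed compact subset of $(0,\infty)$.

We next discretize and smooth (3). Fix a small $\gamma>0$ and put

$$\beta=1/\gamma,\qquad \varepsilon=\gamma^{(2-\nu)/(2+\nu)},\qquad \varrho^2=\gamma\varepsilon B_n .$$

Let $A'\subset A$ have diameter at most $2\delta_n$ in the maximum norm. Partition it into $N\le N_2(\varrho)$ cells of Euclidean diameter at most $\varrho$, and choose one point in each. Call the resulting net $A^\circ$, and let $a^\circ$ be the point chosen in the cell of $a$. Condition 2) gives

$$\gamma\ln N\le\varepsilon B_n,\qquad \int_0^\varrho\sqrt{\ln N_2(x)}\,dx=O(\varepsilon B_n). \tag{5}$$

For $x\le\varrho$ the residuals $a-a^\circ$ are covered by $N_2(x)^2$ sets of diameter $x$. Hence, by Dudley's inequality [22, Sec. 8.1],

$$E\sup_{a\in A'}\sum_t\xi_t(a_t-a_t^\circ)=O(\varepsilon B_n) \tag{6}$$

for independent, centered, uniformly sub-Gaussian $\xi_t$.

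Constants in $O(\varepsilon B_n)$ never depend on $\gamma$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $\gamma$ fixed, uniformly in all other variables. In each proof, $\gamma$ tends to zero last.

Let $|\tau-1|\le2\gamma$. For vectors $S=(S_a)_{a\in A^\circ}$ define the *potential*

$$\begin{aligned}U_n(S)&=\beta^{-1}\ln\sum_ae^{\beta S_a},\\ U_{t-1}(S)&=\frac1{\tau\eta_t}\ln E\exp\Big\{\tau\eta_t\,U_t\Big(S+\sqrt{v_t}\,z_ta_t-\frac{\tau\kappa_ta_t^2}{2}\Big)\Big\}.\end{aligned} \tag{7}$$

Here $a_t$ is read as a vector indexed by $a\in A^\circ$, and its square is taken componentwise. The following three lemmas are proved in Appendix A.

*Lemma 1:* The quantity $I(A;v,\kappa)$ is nondecreasing in each $v_t$ and nonincreasing in each $\kappa_t$. Moreover,

$$U_0(0)=I(A';v,\kappa)+O(\varepsilon B_n). \tag{8}$$

For given $t\ge1$ and $S$, let $\mu=\nabla U_t(S)$, write $\mu(w)=\sum_a\mu_aw_a$, and let $U_t''$ be the Hessian at $S$. Put

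$$m=\mu(a_t),\qquad d=a_t-m,\qquad \Delta=\mu(d^2),\qquad Q=U_t''(d,d). \tag{9}$$

*Lemma 2:* The vector $\mu$ is a probability vector, and $0\le U_t''(w,w)\le\beta\mu(w^2)$ for every $w$. Further,

$$\big|U_t(S+w)-U_t(S)-\mu(w)-\tfrac12U_t''(w,w)\big|\le2\beta^2\|w\|e^{\beta\|w\|}\mu(w^2) \tag{10}$$

and

$$U_{t-1}(S)=U_t(S)+\tfrac12(v_tQ-\tau\kappa_t\Delta)+o(\Delta). \tag{11}$$

The errors are small relative to $\Delta$, regardless of the size of the net and the number of steps. A slight change of $\tau$ therefore absorbs them at every step.

*Lemma 3:* Let $Y$ be random, let $\zeta=\ell'(Y,m)$ be the derivative in the second argument, and write

$$w_a=\ell(Y,m)-\ell(Y,a_t)=-\zeta d_a-R_a .$$

Suppose that each exponential moment of $\Psi=\sup_\Lambda|\ell'(Y,\cdot)|$ is uniformly bounded, and that

$$E\zeta^2=v_t+o(1),\qquad ER_a=\big(\tfrac12\kappa_t+o(1)\big)d_a^2,\qquad ER_a^2=o(d_a^2). \tag{12}$$

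Put $X=U_t(S+w)-U_{t-1}(S)$. For large $n$, we have $EX\ge0$ if $\tau=1+\gamma$, and $Ee^{3\beta X}\le1$ if $\tau=1-\gamma$.

## III. Min-Max Regret

Let the data range over a set $\mathcal Y$, and consider

$$V(A)=\inf_f\sup_{y^n\in\mathcal Y^n}(L_f-\hat L). \tag{13}$$

This is the min-max problem [20, eq. (22)] with all data generating distributions on $\mathcal Y^n$ permitted.

We assume that $\ell(y,\cdot)$ is convex on the interval of allowed predictions, which contains a compact neighborhood $\Lambda'$ of $\Lambda$. On $\Lambda'$ the derivatives $\ell'(y,\cdot)$ are to be absolutely continuous, uniformly bounded, and equicontinuous, with $\ell''$ bounded below by a positive constant.

Positive continuous functions $v,\kappa$ on $\Lambda'$ form an *upper pair* if there are continuous functions $p,q$ such that

$$\ell'(y,m)^2\le v(m)+p(m)\ell'(y,m),\qquad \ell''(y,m)\ge\kappa(m)-q(m)\ell'(y,m) \tag{14}$$

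for all $y$ and almost all $m$. Then $E\ell'^2\le v$ and $E\ell''\ge\kappa$ under any distribution for which $m$ is the best prediction.

Suppose next that two outcomes $y_0,y_1$ have twice continuously differentiable losses on $\Lambda'$, with $\ell'(y_0,\cdot)>0>\ell'(y_1,\cdot)$. Let $P_m$ be the distribution on them for which $E\ell'(Y,m)=0$. The functions $v(m)=E\ell'(Y,m)^2$ and $\kappa(m)=E\ell''(Y,m)$ then form a *two-point pair*.

For either kind of pair write $v(c)=(v(c_t))_t$, and similarly $\kappa(c)$, and define

$$I^*=\sup_{c\in A}I\big(A(c);v(c),\kappa(c)\big).$$

*Theorem 1:* For an upper pair, $V(A)\le I^*+o(B_n)$. For a two-point pair, $V(A)\ge I^*-o(B_n)$. In particular, if a two-point pair is also an upper pair, then

$$V(A)=I^*+o(B_n). \tag{15}$$

*Proof:* Fix $c\in A$, and take $A'=A(c)$, $v_t=v(c_t)$, and $\kappa_t=\kappa(c_t)$.

For the lower bound let $\tau=1+\gamma$ and start from $S=0$. At time $t$ compute $m$ from (9), draw $Y_t$ from $P_m$, and add $\ell(Y_t,m)-\ell(Y_t,a_t)$ to each $S_a$. By convexity, no prediction has smaller conditional mean loss than $m$. Since $|m-c_t|\le\delta_n$, Taylor's formula gives (12), so $U_t(S)$ is a submartingale by Lemma 3. By (5) and (8), the mean regret of any predictor is at least

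$$E\max_aS_a\ge U_0(0)-\gamma\ln N=I(A';v,\kappa)-O(\varepsilon B_n).$$

For the upper bound let $\tau=1-2\gamma$, $p_t=p(c_t)$, and $q_t=q(c_t)$. Start again from $S=0$ and predict

$$f_t=m+s_t+e_t,\qquad s_t=-\tfrac12\big(p_tQ+(1-\gamma)q_t\Delta\big). \tag{16}$$

The term $e_t$, with $|e_t|\le2\delta_n$, is specified below. Let $\zeta_t=\ell'(y_t,f_t)$.

For $a\in A'$, both $f_t$ and $a_t$ are within $o(1)$ of $c_t$. By (14) and equicontinuity, $\zeta_t^2\le v_t+p_t\zeta_t+o(1)$. Likewise, between $f_t$ and $a_t$ we have $\ell''\ge k_t$, where

$$k_t=\max\{0,\ \kappa_t-q_t\zeta_t-o(1)\}$$

does not depend on $a$ and is at most a constant $\bar k$.

Write $r=a-a^\circ$ and $b=3\bar k/(2\gamma)$. Then $a_t-f_t=d_{a^\circ}+(r_t-s_t-e_t)$. With the inequality $(x+x')^2\ge(1-\gamma)x^2-x'^2/\gamma$ we obtain

$$\begin{aligned}\ell(y_t,f_t)-\ell(y_t,a_t)&\le\zeta_t(f_t-a_t)-\tfrac12k_t(a_t-f_t)^2\\ &\le\big[w_{a^\circ}+\zeta_ts_t+bs_t^2\big]+\big[\zeta_t(e_t-r_t)+b(e_t^2+r_t^2)\big],\end{aligned} \tag{17}$$

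where $w=-\zeta_td-\frac12(1-\gamma)k_td^2$.

Update $S$ by adding the first bracket, which is a vector indexed by the net. We have $\mu(d)=0$ and $s_t^2=o(\Delta)$. By Lemma 2, twice the increment of the potential is

$$\begin{aligned}&(\zeta_t^2-v_t)Q-\big((1-\gamma)k_t-(1-2\gamma)\kappa_t\big)\Delta+2\zeta_ts_t+o(\Delta)\\ &\qquad\le\zeta_t\big(p_tQ+(1-\gamma)q_t\Delta+2s_t\big)-\gamma\kappa_t\Delta+o(\Delta).\end{aligned}$$

The coefficient of $\zeta_t$ vanishes by (16), so for large $n$ the potential never increases, whatever the data. The first brackets in (17) thus sum to at most $U_0(0)$.

For the second brackets let $G=1+\sup|\ell'|$ and $\tilde\zeta_t=\zeta_t+2be_t$, so that $|\tilde\zeta_t|\le G$ for large $n$. With independent random signs $\xi_j$ define

$$\Phi_t=E\sup_r\Big\{-\sum_{j\le t}\tilde\zeta_jr_j-G\sum_{j>t}\xi_jr_j\Big\},$$

where the supremum is over all residuals. As a function of $\tilde\zeta_t$, this is convex and $2\delta_n$-Lipschitz. Let $-e_t$ be the slope of its chord over $[-G,G]$, which depends only on the past. Then $\Phi_t\le\Phi_{t-1}-\tilde\zeta_te_t$, and hence $\sum_t\tilde\zeta_t(e_t-r_t)\le\Phi_0$ for every $r$.

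Since $2e_t(e_t-r_t)\ge e_t^2-r_t^2$, the second brackets sum to at most $\Phi_0+2b\varrho^2$. This is $O(\varepsilon B_n)$ by (6). The regret relative to $A(c)$ is therefore at most $I^*+O(\varepsilon B_n)$.

Finally, $N_\infty(\delta_n)$ sets $A(c)$ cover $A$. On $\Lambda'$ the function $e^{-\eta\ell(y,\cdot)}$ is concave for a fixed $\eta>0$. The exponentially weighted average of the corresponding predictors then loses at most $\eta^{-1}\ln N_\infty(\delta_n)=o(B_n)$ more than the best of them [7, Sec. 3.3]. □

*Corollary:* If constants $v,\kappa$ form an upper pair, then

$$V(A)\le\frac v\kappa\ln W\Big(\frac\kappa{\sqrt v}A\Big)+o(B_n). \tag{18}$$

This holds even if an opponent chooses adaptively the order in which the $n$ regressors are presented. If instead a two-point pair satisfies $v(m)\ge v$ and $\kappa(m)\le\kappa$ on $\Lambda$, the reverse inequality holds.

*Proof:* The inequality (18) follows from Theorem 1 and (4). For a constant pair, $U_t$ and $\Phi_t$ depend on the set of indices still to come but not on their order, so the same predictor serves for an adaptive order. The reverse inequality follows from Theorem 1, the monotonicity in Lemma 1, and the subadditivity of $W$ over a cover by $N_\infty(\delta_n)$ sets $A(c)$. □

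*Remark:* For binary data every two-point pair is an upper pair, because any function of two outcomes is an affine function of $\ell'$. For the quadratic loss with $\mathcal Y=[-1,1]$ and $\Lambda\subset(-1,1)$, the outcomes $\mp1$ give $v(m)=4(1-m^2)$ and $\kappa=2$. This is an upper pair with $p(m)=4m$ and $q=0$. In these cases (15) holds for every class that satisfies Conditions 1) and 2).

## IV. α-Loss Functions

Let now $\ell(y,m)=|y-m|^\alpha$. We first take bounded data.

*Theorem 2:* Let $1<\alpha\le2$ and $\mathcal Y=[-1,1]$. If $A$ is convex and $A=-A$, then

$$V(A)=\frac\alpha{\alpha-1}\ln W\big((\alpha-1)A\big)+o(B_n). \tag{19}$$

Without convexity or symmetry, the right-hand side is still an upper bound.

*Proof:* By convexity, $\ell(y,m)\le\ell(y,0)+m\ell'\le1+m\ell'$. The function $x^{2-2/\alpha}$ is concave and nondecreasing, and $x^{1-2/\alpha}$ is convex and nonincreasing. Their tangents at $x=1$ give

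$$\ell'^2=\alpha^2\ell^{2-2/\alpha}\le\alpha^2+2\alpha(\alpha-1)m\ell',$$

$$\ell''=\alpha(\alpha-1)\ell^{1-2/\alpha}\ge\alpha(\alpha-1)-(\alpha-1)(2-\alpha)m\ell'.$$

Thus $v=\alpha^2$ and $\kappa=\alpha(\alpha-1)$ form an upper pair, and (18) is the claimed upper bound.

The two-point pair of the outcomes $\mp1$ takes the same values at $m=0$. Theorem 1, applied to the class $A(0)$ with $c=0$, gives

$$V(A)\ge\frac\alpha{\alpha-1}\ln W\big((\alpha-1)A(0)\big)-o(B_n).$$

Partition $A$ into $N_\infty(\delta_n)$ sets $A_i$ of diameter at most $\delta_n$ in the maximum norm. Convexity and symmetry imply $\frac12(A_i-A_i)\subset A(0)$. The Prékopa–Leindler inequality, applied to the integrands in (2) for $K$ and $-K$, gives $W(\frac12(K-K))\ge W(K)$ for every bounded set $K$. Hence

$$W\big((\alpha-1)A\big)\le N_\infty(\delta_n)\,W\big((\alpha-1)A(0)\big),$$

which completes the proof. □

*Remark:* Neither condition can be relaxed to its boundary case. For $\alpha=2$ and $A=[-\delta,\delta]^n$, $\delta\le1$, the steps are separate games, and

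$$V(A)=n(2\delta-\delta^2),\qquad 2\ln W(A)=2n\ln\big(1+\delta\sqrt{2/\pi}\big).$$

With $\delta=n^{-1/2}$ and $B_n=2\sqrt n$, the conditions hold except that $\nu=2$. With $\delta=1$ and $B_n$ of order $n$, they hold except that Condition 1) has $O$ in place of $o$. In both cases (19) fails.

We turn to unbounded data, the setting of [20]. Fix $\lambda>0$ and let

$$p_a=Z_\lambda^{-n}e^{-\lambda L_a},\qquad \hat p=\frac{\sup_ap_a}{C_\lambda(A)}.$$

We constrain the fit to $A$ and integrate over all data, whereas [20] restricts the data to those whose fit is interior. The Fisher information of the noise density is

$$J_\lambda=\alpha^2\lambda^{2/\alpha}\,\frac{\Gamma(2-1/\alpha)}{\Gamma(1/\alpha)}.$$

Every predictor defines a density $p_f=Z_\lambda^{-n}e^{-\lambda L_f}$, and

$$\lambda(L_f-\hat L)=\ln C_\lambda(A)+\ln(\hat p/p_f). \tag{20}$$

Taking the mean gives Rissanen's bound $E_{\hat p}(L_f-\hat L)\ge\lambda^{-1}\ln C_\lambda(A)$. The next theorem, proved in Appendix B, shows that the bound is reached. We write $D$ for the Kullback–Leibler distance.

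*Theorem 3:* Let $1\le\alpha\le2$. Then

$$\ln C_\lambda(A)=\ln W\big(\sqrt{J_\lambda}\,A\big)+o(B_n). \tag{21}$$

Moreover, there are a predictor $f$ and numbers $\gamma_n\to0$ such that, for every density $g$ on $R^n$,

$$E_g(L_f-\hat L)\le\lambda^{-1}\ln C_\lambda(A)+\gamma_n\big(B_n+D(g\|\hat p)\big). \tag{22}$$

*Remarks:* No convexity of $A$ or independence under $g$ is assumed. The remainder in (22) is $o(B_n)$ for $\hat p$, for every $p_a$, and for all their mixtures.

The worst case in [20] is taken over the set $G(\lambda)=\{g:E_g\hat L\le E_{\hat p}\hat L\}$. On this set, $D(g\|\hat p)$ is at most the entropy of $\hat p$ minus that of $g$. The bound is therefore tight over all members of $G(\lambda)$ whose entropy is within $O(B_n)$ of the maximum.

Some such restriction is needed. Take $\alpha=2$, the constant sequences in $[-1,1]$, and $T=E_{\hat p}\hat L$, which is of order $n$. The two equally likely strings $\pm(1+\sqrt T,1,\dots,1)$ have $\hat L=T$ and force a mean regret of at least $2\sqrt T$.

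Finally, (21) expresses the value (19) through the complexity in (1):

$$V(A)=\frac\alpha{\alpha-1}\ln C_{\lambda^*}(A)+o(B_n),\qquad J_{\lambda^*}=(\alpha-1)^2 .$$

For $\alpha=2$ we have $\lambda^*=1/2$, and the main term is exactly the second term of the loss complexity.

*Example 1 (Sobolev classes):* For an ellipsoid $K$ with semiaxes $b_j$ and norm $\|\cdot\|_K$, put

$$F(\omega)=\frac\omega2+\frac12\sum_j\ln(1+b_j^2/\omega).$$

Let $\hat a$ minimize $|y-a|^2+\omega\|a\|_K^2$, and let $q_\omega$ be the centered normal density with variances $1+b_j^2/\omega$ along the axes. Completing the square gives

$$(2\pi)^{-n/2}e^{-|y-\hat a|^2/2}=q_\omega(y)\exp\Big\{F(\omega)+\frac\omega2\big(\|\hat a\|_K^2-1\big)\Big\}.$$

By the minimality of $\hat a$, this implies $\ln W(K)\le F(\omega)$.

The minimizer $\omega^*$ of $F$ satisfies $\omega^*=\sum_jb_j^2/(\omega^*+b_j^2)$. Take $\omega=(1+\epsilon)\omega^*$. Under $q_\omega$ the variable $\omega\|\hat a\|_K^2$ has mean between $\omega^*/(1+\epsilon)$ and $\omega^*$, and variance at most $2\omega^*$. If $\omega^*\to\infty$, then $(1+\epsilon)^{-3}\le\|\hat a\|_K^2\le1$ with probability tending to one. Integration over this event shows that $\ln W(K)\sim F(\omega^*)$.

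Take the periodic functions of mean zero with $\int_0^1(h^{(s)})^2\le R^2$, $s>1/2$, observed on the grid $j/n$ in any order. The conditions hold with $\nu=1/s$ by [4]. The semiaxes of $A$ are asymptotic to $\sqrt nR(\pi j)^{-s}$ for $1\ll j\ll n$, and are at most a constant multiple of this for all $j$. Since $\int_0^\infty\ln(1+x^{-2s})\,dx=\pi/\sin\frac{\pi}{2s}$, Theorem 2 gives

$$V(A)\sim\frac\alpha{\alpha-1}\cdot\frac{2s+1}{4s}\left[\frac{2s(\alpha-1)^2R^2\,n}{\sin^{2s}\frac{\pi}{2s}}\right]^{1/(2s+1)}.$$

For $\alpha=2$ the kernel predictor of [11] has regret at most $2F(\omega)$. With $\omega=\omega^*$ it is therefore asymptotically min-max, constant included.

*Example 2 (isotonic regression):* Let $\alpha=2$, let the data lie in $[0,1]$, and let $A$ consist of all nondecreasing sequences in $[0,1]$. The indices may be presented in an adaptively chosen order. Kotłowski, Koolen, and Malek [16] placed the min-max regret between the orders $n^{1/3}$ and $n^{1/3}\ln^{2/3}n$. We show that

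$$V\sim(3n/4)^{1/3}. \tag{23}$$

Let $T_n$ denote this class, which is a simplex. By [12] its intrinsic volumes are

$$V_k=\frac1{k!}\sum_{l_i\ge1,\ l_1+\dots+l_k\le n}(l_1\cdots l_k)^{-1/2},$$

and $W(RT_n)=\sum_k(R/\sqrt{2\pi})^kV_k$; see [17]. The sum over the $l_i$ is at most the corresponding integral $(\pi n)^{k/2}/\Gamma(1+k/2)$. For $k=o(n)$ it equals that integral to within a factor $e^{o(k)}$. Stirling's formula then gives

$$\ln W(RT_n)\sim\tfrac32(R^2n)^{1/3}.$$

The conditions hold with $\nu=1$ and $B_n$ of order $n^{1/3}$ by [21, Theorem 2.7.5].

Rescale the data and the class to $[-1,1]$, and divide this range into $M$ intervals of length $h=2/M$. A nondecreasing sequence splits the indices into $M$ blocks, of sizes $n_j$, in one of at most $(n+1)^M$ ways. On block $j$ use the upper pair $(4\sigma_j,2)$, with $\sigma_j$ slightly above the maximum of $1-m^2$ on interval $j$. By (18) and Hölder's inequality, the regret for a given split is at most $o(n^{1/3})$ plus

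$$\sum_j3(h\sigma_j)^{2/3}n_j^{1/3}\le3\Big(\sum_jh\sigma_j\Big)^{2/3}n^{1/3}.$$

Exponential weighting over the splits adds $O(M\ln n)$.

For the lower bound omit the two end intervals, let $\sigma_j$ be the minimum of $1-m^2$ on interval $j$, and take $n_j$ proportional to $\sigma_j$. The class contains the product of the block classes, whose min-max regrets add. The reverse inequality in the Corollary applies to each block, and Hölder's inequality becomes an equality.

As $M\to\infty$, both sums $\sum_jh\sigma_j$ tend to $4/3$. The regret on $[-1,1]$ is thus asymptotic to $(48n)^{1/3}$, and division by 4 gives (23).

## Appendix A
## Properties of the Potential

In this appendix $C$ denotes constants that may depend on $\gamma$. We take $\gamma$ so small that $\tau\eta_t\le\beta$. By induction, $U_t$ is smooth and convex, and adding a constant to all components of $S$ adds that constant to $U_t$.

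*Proof of Lemma 1:* Let $Z_s$ be a Brownian motion. We claim that

$$I(A;v,\kappa)=\sup_mE\sup_{a\in A}\sum_t\int_{t-1}^t\Big[\sqrt{v_t}\,(a_t-m_s)\,dZ_s-\frac{\kappa_t}2(a_t-m_s)^2\,ds\Big], \tag{24}$$

where $m$ ranges over bounded adapted processes. By monotone convergence it suffices to treat finite $A$.

Use (7) with $\tau=1$ and any $\beta$. Extend it to $s\in[t-1,t]$ by multiplying both $v_t$ and $\kappa_t$ by $t-s$. The linear backward equation for $e^{\eta_tU}$ becomes

$$\partial_sU+\tfrac12v_tU''(a_t,a_t)=\tfrac12\kappa_t\operatorname{Var}_\mu(a_t),\qquad \mu=\nabla U .$$

Let $S_a$ accumulate the integrand of (24), with coefficients $v_t'\le v_t$ and $\kappa_t'\ge\kappa_t$. By Itô's formula, the drift of $U$ along $S$ is

$$\tfrac12(v_t'-v_t)U''(a_t,a_t)+\tfrac12\kappa_t\operatorname{Var}_\mu(a_t)-\tfrac12\kappa_t'\,\mu\big((a_t-m_s)^2\big)\le0.$$

It vanishes when $v'=v$, $\kappa'=\kappa$, and $m_s=\mu(a_t)$, which is a bounded Lipschitz function of $S$. Letting $\beta\to\infty$ proves both (24) and the monotonicity.

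By (24), the function $\phi(\tau)=I(A^\circ;v,\tau\kappa)$ is convex, nonincreasing, and nonnegative. Compare it with a constant pair, and note that $W\le N$ for a set of $N$ points. This gives $\phi(1/4)=O(\ln N)$. Convexity and (5) then yield

$$\phi(\tau)-\phi(1)=O(\gamma\ln N)=O(\varepsilon B_n).$$

Next, insert into (24) the inequality

$$(a_t-m)^2\ge(1-\gamma)(a_t^\circ-m)^2-(a_t-a_t^\circ)^2/\gamma$$

and use (6). The result is

$$\phi(1)\le I(A';v,\kappa)\le\phi(1-\gamma)+O(\varepsilon B_n).$$

Since $0\le U_0(0)-\phi(\tau)\le\gamma\ln N$, (8) follows. □

*Proof of Lemma 2:* Write $\theta_j=\tau\eta_j$. Regard the sum in $U_n$ as a last step, with $\theta_{n+1}=\beta$, in which an index $a$ is chosen and $U_{n+1}=S_a$. Give $(z_{t+1},\dots,z_n,a)$ the distribution with transition densities $e^{\theta_j(U_j-U_{j-1})}$. These are taken relative to the normal measure, and to counting measure in the last step.

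Let $M_j,Q_j,T_j$ be the first three derivatives of $U_j$ in the direction $w$, and let $D_j=M_j-M_{j-1}$. Differentiation of (7) gives

$$\begin{aligned}M_{j-1}&=E_{j-1}M_j,\\ Q_{j-1}&=E_{j-1}\big[Q_j+\theta_jD_j^2\big],\\ T_{j-1}&=E_{j-1}\big[T_j+3\theta_jD_jQ_j+\theta_j^2D_j^3\big],\end{aligned}$$

with $M_{n+1}=w_a$ and $Q_{n+1}=T_{n+1}=0$. Thus $\mu$ is the distribution of $a$, and $\sum_jED_j^2=\operatorname{Var}_\mu(w)$. It follows that $0\le Q_t\le\beta\mu(w^2)$, and likewise $0\le Q_j\le\beta\|w\|^2$ for every $j$.

The second recursion also gives

$$(E_{j-1}Q_j)^2\ge Q_{j-1}^2-2\beta^2\|w\|^2E_{j-1}D_j^2 .$$

Summing over $j$, we obtain $\sum_jE\operatorname{Var}_{j-1}(Q_j)\le2\beta^2\|w\|^2\mu(w^2)$. The Cauchy–Schwarz inequality in the third recursion now yields

$$|T_t|\le(3\sqrt2+2)\beta^2\|w\|\,\mu(w^2).$$

Along the segment from $S$ to $S+w$, the derivative of $\mu(w^2)$ is $U_t''(w,w^2)\le\beta\|w\|\mu(w^2)$. Hence $\mu(w^2)$ grows by a factor of at most $e^{\beta\|w\|}$, and Taylor's formula gives (10).

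A shift of $z_t$ by $\tau\kappa_tm/\sqrt{v_t}$ shows that (7) is unchanged when $a_t$ is replaced by $d=a_t-m$. Put

$$X=U_t\big(S+\sqrt{v_t}\,z_td-\tau\kappa_td^2/2\big)-U_t(S).$$

Since $\mu(d)=0$ and $\|d\|\le2\delta_n$, the Hessian bound and (10) give

$$\big|X-\tfrac12(v_tz_t^2Q-\tau\kappa_t\Delta)\big|\le C\delta_n\Delta e^{C|z_t|}.$$

Also $|X|\le C\delta_n(1+|z_t|)$. Therefore $E[X^2e^{\theta_t|X|}]=o(\Delta)$, and $\theta_t^{-1}\ln Ee^{\theta_tX}=EX+o(\Delta)$. This is (11). □

*Proof of Lemma 3:* We have $\mu(w)=-\mu(R)$, $|w_a|\le\Psi|d_a|$, and

$$\big|U_t''(w,w)-\zeta^2Q\big|\le\beta\Big(2|\zeta|\sqrt{\Delta\,\mu(R^2)}+\mu(R^2)\Big).$$

Thus (10)–(12) give

$$EX=\tfrac12(\tau-1)\kappa_t\Delta+o(\Delta), \tag{25}$$

which proves the first claim.

For the second, $|X|$ is bounded both by $C(1+\Psi)$ and by $\mu(R^2)^{1/2}+C\Delta e^{C\Psi}$. Since $\mu(R^2)\le4\Psi^2\Delta$ and $E\mu(R^2)=o(\Delta)$, the Cauchy–Schwarz inequality gives $E[\mu(R^2)e^{C\Psi}]=o(\Delta)$. Hence $E[X^2e^{3\beta|X|}]=o(\Delta)$. It follows that $Ee^{3\beta X}\le1+3\beta EX+o(\Delta)$, which is at most 1 by (25). □

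## Appendix B
## Proof of Theorem 3

Absorb $\lambda$ into the loss, so that $\ell(y,m)=\lambda|y-m|^\alpha$. Write $J=J_\lambda$. Let $\psi$ be the derivative of $\lambda|x|^\alpha$, and let $\xi$ have the noise density $p_0(x)=Z_\lambda^{-1}e^{-\lambda|x|^\alpha}$.

We first verify the hypotheses of Lemma 3. The function $\chi(u)=E\psi(\xi+u)$ has derivative

$$\chi'(u)=E[\psi(\xi+u)\psi(\xi)]=\int p_0(x-u)\,d\psi(x).$$

This is continuous and positive, and $\chi'(0)=J$, also for $\alpha=1$.

Let $Y=m'+\xi$ with $m'\in\Lambda$. Then $\Psi$ is at most a constant times $1+|\xi|^{\alpha-1}$, and it is sub-Gaussian because $2(\alpha-1)\le\alpha$. Moreover,

$$R_a=\int_0^{d_a}\big[\psi(Y-m)-\psi(Y-m-x)\big]\,dx .$$

The map $u\mapsto\psi(\xi+u)$ is continuous in mean square. Hence (12) holds with $v_t=\kappa_t=J$ whenever $|m'-m|\le2\delta_n$.

Partition $A$ into $M=N_\infty(\delta_n)$ sets $A_i$ of diameter at most $\delta_n$ in the maximum norm. For each set form the net and the potential with $v_t=\kappa_t=J$. Let $m^i$ be the predictor that starts from $S=0$, outputs $m$ in (9), and adds $\ell(y_t,m)-\ell(y_t,a_t)$ to each $S_a$.

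*Lower bound in (21).* Take $\tau=1+\gamma$ and generate the data by $Y_t=m_t^i+\xi_t$. By (20), $E(L_{m^i}-\hat L)\le\ln C_\lambda(A)$. By Lemmas 1 and 3, the same mean is at least $\ln W(\sqrt JA_i)-O(\varepsilon B_n)$. Maximizing over $i$ and using the subadditivity of $W$ gives

$$\ln C_\lambda(A)\ge\ln W(\sqrt JA)-o(B_n). \tag{26}$$

*Three exponential bounds.* Now take $\tau=1-\gamma$. Let $b$ be a point in the net of $A_i$, and let $E_b$ denote the mean under $p_b$. By Lemma 3, $e^{3\beta U_t(S)}$ is a supermartingale, so that

$$\frac1{3\beta}\ln E_be^{3\beta(L_{m^i}-L_b)}\le U_0(0)\le\ln W(\sqrt JA)+O(\varepsilon B_n). \tag{27}$$

Next, let $H_b$ be the supremum of $L_b-L_a$ over the cell of $b$. Under $p_b$ the variables $L_b-L_a$ have nonpositive means. After centering they have sub-Gaussian increments in the Euclidean metric, because the $t$th term is $\Psi_t$-Lipschitz in $a_t$ and the terms are independent. By (5) and the tail form of Dudley's inequality [22, Sec. 8.1], $H_b=O(\varepsilon B_n+x\varrho)$ except with probability $2e^{-x^2}$. Since $\beta\varrho^2=\varepsilon B_n$,

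$$\frac1{3\beta}\ln E_be^{3(\beta+1)H_b}=O(\varepsilon B_n)+o(B_n). \tag{28}$$

Third, define the predictor $f_t=\sum_i\omega_im_t^i$. The weights $\omega_i$ are proportional to $e^{-\eta L_{m^i}}$, computed on the past data, with $\eta\le1$ to be chosen. At a given step put

$$x_i=\ell(Y_t,f_t)-\ell(Y_t,m_t^i),\qquad \bar x=\sum_i\omega_ix_i,$$

$$X=\frac1\eta\ln\sum_i\omega_ie^{\eta x_i},\qquad \sigma^2=\sum_i\omega_i(m_t^i-f_t)^2 .$$

Convexity gives $\bar x\le0$. Since $\chi'$ is bounded below on compact sets, the conditional mean of $\bar x$ is at most $-c_0\sigma^2$ for a constant $c_0>0$. Also,

$$\bar x^2\le\Psi^2\sigma^2,\qquad 0\le X-\bar x\le\min\{C\Psi,\ \eta\sigma^2\Psi^2e^{C\Psi}\}.$$

Hence, for $0<\theta\le3\beta$,

$$\begin{aligned}e^{3\beta X}&\le e^{\theta\bar x}+e^{3\beta(X-\bar x)}-1\\ &\le1+\theta\bar x+\tfrac12\theta^2\Psi^2\sigma^2+3\beta\eta\,\sigma^2\Psi^2e^{C(1+3\beta)\Psi}.\end{aligned}$$

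Choose $\theta$ with $\theta E\Psi^2\le c_0$, and then $\eta$ small, depending on $\gamma$ but not on $n$. The conditional mean of $e^{3\beta X}$ is then at most 1. The sum of the $X$ over all steps is at least $L_f-L_{m^i}-\eta^{-1}\ln M$. Therefore

$$\frac1{3\beta}\ln E_be^{3\beta(L_f-L_{m^i})}\le\eta^{-1}\ln M=o(B_n). \tag{29}$$

*Change of measure.* For each data string there are $i$ and $b$ with $\hat L=L_b-H_b$. Since $C_\lambda(A)\ge1$, we have $\hat p\le p_be^{H_b}$ at that string. Thus

$$E_{\hat p}e^{\beta(L_f-\hat L)}\le\sum_{i,b}E_b\exp\big\{\beta(L_f-L_{m^i})+\beta(L_{m^i}-L_b)+(\beta+1)H_b\big\}.$$

The sum has at most $MN_2(\varrho)$ terms. Hölder's inequality with (27)–(29) gives

$$\gamma\ln E_{\hat p}e^{\beta(L_f-\hat L)}\le\ln W(\sqrt JA)+O(\varepsilon B_n)+o(B_n).$$

By the inequality $E_gF\le D(g\|\hat p)+\ln E_{\hat p}e^F$, it follows that

$$E_g(L_f-\hat L)\le\ln W(\sqrt JA)+\gamma D(g\|\hat p)+O(\varepsilon B_n)+o(B_n). \tag{30}$$

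For $g=\hat p$ the left-hand side is at least $\ln C_\lambda(A)$ by (20). Together with (26), this proves (21). Letting $\gamma$ tend to zero sufficiently slowly with $n$ in (30), and restoring the factor $\lambda$, gives (22). □
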